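# Near-Optimal Transfer RL with Side Information about Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many episodes an agent needs to transfer a policy from a deterministic *abstract simulator* to a rich-observation environment in which each action is perturbed with probability at most $\eta<1/2$. Liu, Misra, Dudík and Schapire (2022) introduced this problem. They proved that $O\bigl(H^4A^3\ln(|\mathcal F|/\delta)/(\epsilon(1-2\eta)^2)\bigr)$ episodes suffice, where $H$ is the horizon, $A$ is the number of actions and $\mathcal F$ is a class of inverse dynamics models. Under the same assumptions, we reduce the factor $H^4A^3$ to $H^2(1+\eta HA)$. We also prove a lower bound that applies whenever $\eta H$ exceeds a logarithmic threshold. At constant confidence, it matches our upper bound jointly in $H$, $A$, $\eta$, $1-2\eta$, $\epsilon$ and $\ln|\mathcal F|$. The match is up to one logarithmic factor for arbitrary algorithms, and up to a constant for algorithms that, like ours, do not read target rewards. When one inverse model is valid at all steps, a further factor of $H$ can be saved, and this rate is tight in the same sense.

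## 1 Introduction

A robot that holds a floor plan still has to learn what its camera is showing it. If its wheels never slipped, it could find its position by counting its own moves. Since they do slip, it must learn to recognize from two consecutive images which move actually took place. How much experience does this require?

Liu et al. [1] formalized the question as transfer from an abstract simulator. Their algorithm, TASID, needs a number of episodes that does not depend on the number of states. They left open whether its dependence on the horizon and the number of actions can be improved, and they gave no lower bound. Their guarantee also stays of the same order when slips become rare.

In this paper, we determine the sample complexity for long horizons up to a logarithmic factor. The table lists the number of episodes in units of $\ln|\mathcal F|/(\epsilon(1-2\eta)^2)$, at constant confidence.

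| Result | Episodes |
|---|---|
| Liu et al. [1] | $O(H^4A^3)$ |
| Upper bound (Theorem 1) | $O(H^2+\eta H^3A)$ |
| Upper bound, one model for all steps (Theorem 2) | $O(H+\eta H^2A)$ |
| Lower bound, rewards not read (Theorem 3) | $\Omega(\eta H^3A)$ |
| Lower bound, any algorithm (Theorem 3) | $\tilde\Omega(\eta H^3A)$ |

The main text of the arXiv version of [1] states $H^3A^3$, and its appendix corrects this to $H^4A^3$. Theorem 1 improves on both. Its gain over the corrected bound is of order $\min\{HA^2/\eta,\,H^2A^3\}$.

Our algorithm (Section 4) makes two changes to TASID. It tries each alternative action at a rate proportional to $\eta$. It also explores for many consecutive steps without looking at the observations, so one episode trains many inverse models. The analysis shows that these deliberate deviations cover the accidental ones that occur at deployment.

The lower bound (Section 5) has to rule out two shortcuts. A learner could experiment at every step of an episode, or it could use rewards to check its decoding. We construct environments in which neither shortcut helps much.

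## 2 Related Work

**Transfer from abstract simulators.** The model, the robust benchmark and the idea of tracking the state by replaying decoded actions in the simulator are due to Liu et al. [1]. We know of no later improvement of their bound and no earlier lower bound for their setting. Deng et al. [2] study abstract simulators with a known state abstraction and evaluate their method empirically.

**RL with rich observations.** Guarantees for general block MDPs scale with the number of latent states [3, 4]. Efroni et al. [5] combine open-loop exploration with inverse models under near-deterministic dynamics, and their bound also depends on the number of states. Amortila et al. [6] show that tractable latent problems can become intractable under rich observations. Their learner receives a class of state decoders, whereas ours receives a class of inverse models.

**Likelihood methods and imitation learning.** We use the standard Hellinger analysis of maximum likelihood [7, 8] and of Bayesian mixtures [9]. Reweighting a classifier by known label frequencies is called prior correction or logit adjustment [10]. Step-by-step training, with losses charged to the first mistake, is familiar from imitation learning [11], as are lower bounds built from rare observations [12]. Foster et al. [13] showed that parameter sharing removes a horizon factor in log-loss behavior cloning, which motivates Theorem 2. In behavior cloning, labels arrive at every step. Here, obtaining a label can spoil the rest of the episode.

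## 3 Problem Setting

We use the setting of [1]. Throughout, $[n]=\{1,\dots,n\}$, $A=|\mathcal A|\ge2$, $\eta\in(0,1/2)$ and $\gamma=1-2\eta$.

### 3.1 Target environment

The target is a block MDP with finite latent state space $\mathcal S$, observation space $\mathcal X$ and horizon $H$. An episode starts at $s_1=s_{\rm init}$. At step $h$ the agent sees $x_h\sim q^\star(\cdot\mid s_h)$, takes action $a_h$ and receives reward $R^\star_h(s_h,a_h)\in[0,1]$. The state then moves to $s_{h+1}\sim T^\star_h(\cdot\mid s_h,a_h)$.

Different states emit from disjoint sets, so $s_h=\phi^\star(x_h)$ for an unknown decoder $\phi^\star$. A *practicable policy* $\pi$ maps observation histories to actions, and $V^\pi$ denotes its expected total reward in the target.

### 3.2 Abstract simulator

The learner knows an MDP $M^\circ$ with the same states, actions, horizon and initial state. Its rewards are $R^\circ_h(s,a)\in[0,1]$.

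**Assumption 1.** $M^\circ$ is deterministic. We write $\tau_h(s,a)$ for its next state.

**Assumption 2.** There are unknown distributions $\xi_h(\cdot\mid s,a)$ on $\mathcal A$ with $\xi_h(a\mid s,a)\ge1-\eta$ such that
$$T^\star_h(s'\mid s,a)=\sum_{b}\xi_h(b\mid s,a)\mathbf 1\{\tau_h(s,b)=s'\},\qquad R^\star_h(s,a)=\sum_b\xi_h(b\mid s,a)R^\circ_h(s,b).$$

The action $b$ that takes effect is called the *shadow action*.

**Robust abstract policy.** Starting from $\tilde V_{H+1}=0$, define
$$\tilde Q_h(s,a)=R_h^\circ(s,a)+\tilde V_{h+1}(\tau_h(s,a)),\qquad \tilde V_h(s)=(1-\eta)\max_a\tilde Q_h(s,a)+\eta\min_a\tilde Q_h(s,a).\tag{1}$$
Let $\rho_h(s)\in\arg\max_a\tilde Q_h(s,a)$. By [1, Theorem 1], $\rho$ maximizes the worst-case value over all perturbations allowed by Assumption 2. Every $\arg\max$ in this paper uses an arbitrary fixed tie-breaking rule.

### 3.3 The learning setting

The learner also receives a finite class $\mathcal F$ of maps from $\mathcal X^2$ to distributions on $\mathcal A$.

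**Assumption 3.** For each $h$, some $f_h^\star\in\mathcal F$ satisfies
$$f_h^\star(a\mid x,x')=\frac{T_h^\star(\phi^\star(x')\mid\phi^\star(x),a)}{\sum_bT_h^\star(\phi^\star(x')\mid\phi^\star(x),b)}$$
for every transition $(x,x')$ that can occur at step $h$.

A policy $\pi$ is *$\epsilon$-good* if $V^\pi\ge V^{\rho\circ\phi^\star}-\epsilon$. The learner must output an $\epsilon$-good policy with probability at least $1-\delta$, using few target episodes. We take $0<\epsilon\le H$ and $0<\delta\le1/2$.

## 4 Main Algorithm

### 4.1 Tilted inverse dynamics

When the agent plays an action $c$, each unintended successor has probability at most $\eta$. Mistakes on these successors are correspondingly cheap, so they need less data. Fix $\lambda\in[2\eta,1]$. For a *reference action* $c$, define
$$w_c(a)=\begin{cases}1&a=c,\\ \lambda&a\ne c,\end{cases}\qquad W=1+\lambda(A-1),\qquad \nu_c(a)=\frac{w_c(a)}W .$$
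The *tilt* of $f\in\mathcal F$ is
$$f^c(a\mid x,x')=\frac{w_c(a)f(a\mid x,x')}{\sum_bw_c(b)f(b\mid x,x')}.$$
If $a_h\sim\nu_c$, then by Bayes' rule $f_h^{\star,c}$ is the conditional law of $a_h$ given $(x_h,x_{h+1})$.

### 4.2 Learning a decoder in the target environment

Let $k=\lceil1/(W-1)\rceil$. Split the steps $1,\dots,H-1$ into $B=\lceil(H-1)/k\rceil$ consecutive *segments* of length at most $k$. Then
$$W^{k-1}\le e,\qquad BW\le2(1+\lambda HA).\tag{2}$$
The first inequality follows from $(k-1)(W-1)\le1$. For the second, if $W\ge2$ then $BW\le2H(W-1)$, and if $W<2$ then $BW\le2(1+H(W-1))$.

**Algorithm 1 (Tilted TASID).**

1. Compute $\rho$ by (1). Set $\phi_1\equiv s_{\rm init}$ and $n_D=\bigl\lceil66H^2W\ln(|\mathcal F|/\delta)/(\epsilon\gamma^2)\bigr\rceil$.
2. Process the segments in order. For the segment whose first step is $t$:
   - **Collect.** In each of $n_D$ episodes, play $\rho_h(\phi_h(x_{1:h}))$ at the steps $h<t$, and set $\tilde s_t=\phi_t(x_{1:t})$. At each step $h$ of the segment, let
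   $$c_h=\rho_h(\tilde s_h),\qquad a_h\sim\nu_{c_h},\qquad\tilde s_{h+1}=\tau_h(\tilde s_h,a_h).$$
   Play $a_h$ and add $(c_h,x_h,a_h,x_{h+1})$ to the dataset $\mathcal D_h$.
   - **Fit.** For each $h$ in the segment, let $f_h$ maximize $\sum_{(c,x,a,x')\in\mathcal D_h}\ln f^c(a\mid x,x')$ over $f\in\mathcal F$.
   - **Extend.** For each $h$ in the segment, in order, write $\hat s=\phi_h(x_{1:h})$ and $c=\rho_h(\hat s)$, and define
   $$\phi_{h+1}(x_{1:h+1})=\tau_h\bigl(\hat s,\ \arg\max_af_h^c(a\mid x_h,x_{h+1})\bigr).$$
3. Return $\pi=\rho\circ\phi$.

The algorithm makes $H-1$ likelihood maximizations. For a softmax model, tilting adds the known offset $\ln\lambda$ to all logits but one. With $\lambda=1$ there is no tilt and $k=1$, so the algorithm is TASID with a different sample size.

### 4.3 Sample complexity

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 returns an $\epsilon$-good policy with probability at least $1-\delta$. With $\lambda=2\eta$, it executes*
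$$O\!\left(\frac{H^2(1+\eta HA)\ln(|\mathcal F|/\delta)}{\epsilon(1-2\eta)^2}\right)$$
*episodes. For general $\lambda\in[2\eta,1]$, the factor $1+\eta HA$ becomes $1+\lambda HA$.*

The proofs of all three theorems are in the appendices. The case $\lambda=1$ shows that $H^3A$ already suffices for TASID with its original optimization oracle. The proof uses no property of $\rho$, so any deterministic abstract policy can be transferred at the same cost.

### 4.4 Extensions

Assumption 3 allows an unrelated inverse model at each step. If the models share parameters, only their joint complexity matters.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $\mathcal G$ be a known finite class of sequences of inverse models that contains $(f_1^\star,\dots,f^\star_{H-1})$. There is an algorithm that does not read rewards, executes*
$$O\!\left(\frac{H(1+\eta HA)\ln(|\mathcal G|/\delta)}{\epsilon(1-2\eta)^2}\right)$$
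*episodes, and returns an $\epsilon$-good policy with probability at least $1-\delta$.*

If one $f^\star\in\mathcal F$ is valid at all steps, as under time-homogeneous dynamics, we can take $|\mathcal G|=|\mathcal F|$. This algorithm maintains a weight for each member of $\mathcal G$, and we do not claim that it is computationally efficient.

## 5 Lower Bound

**Theorem 3.** *Let $A\ge2$, $d\ge1$ and $H$ be integers, and let $\eta\in(0,1/2)$ and $0<\epsilon\le H/24$. Suppose that*
$$\eta H\ge48\ln\frac{H^2Ad}{\epsilon\gamma}.\tag{3}$$
*Let $K=8\ln(HAd/\gamma)$. There are a deterministic simulator and a class with $|\mathcal F|=2^d$ for which the following holds. For every algorithm that executes at most*
$$10^{-6}\cdot\frac{\eta H^3A\,d}{K\,\epsilon(1-2\eta)^2}$$
*episodes, there is a target satisfying Assumptions 2 and 3 on which the output is $\epsilon$-good with probability less than $1/4$. For algorithms that do not read target rewards, the same statement holds with $K=20$.*

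Under (3) we have $\eta HA\ge1$. Hence, at $\delta=1/4$, the minimax sample complexity of algorithms that do not read rewards is
$$\Theta\!\left(\frac{\eta H^3A\ln|\mathcal F|}{\epsilon(1-2\eta)^2}\right),$$
and reading rewards saves at most a logarithmic factor. The same targets are realized by a single model from a class of size $2^{\lfloor H/5\rfloor d}$ (Lemma 6). Theorem 2 is therefore tight in the same sense for classes of that size.

**Where do the factors come from?** In the hard environments, slips write a message of length $\Theta(H)$, and the agent is paid only if it repeats the message exactly.

- Reading messages requires $\Theta(Hd)$ unknown bits, about which the robust action reveals nothing.
- To learn a bit, the agent must guess which of the $A$ actions is currently the possible slip. A wrong guess ends all learning in that episode, so an episode contains $O(1/A)$ correct guesses on average.
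- A correct guess yields $O(K\gamma^2/(\eta H))$ information.
- An episode reaches the relevant part of the environment with probability $O(\epsilon/H)$.

Together these give the bound. Each message involves about $K$ unknown bits, which makes accidental rewards too rare to learn from.

## 6 Conclusion and Future Work

For long horizons, the cost of transfer from an abstract simulator is cubic in $H$, linear in $A$, and proportional to $\eta/(1-2\eta)^2$, up to a logarithmic factor. Three questions remain open. We do not know whether rewards can actually save that factor. Our lower bound covers neither the regime where (3) fails nor the dependence on $\delta$. It is also open whether the rate in Theorem 2 can be attained with only an optimization oracle.

---

# Appendices

- Appendix A analyzes Algorithm 1 and proves Theorem 1.
- Appendix B gives the algorithm and proof for Theorem 2.
- Appendix C proves Theorem 3.

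For distributions $P,Q$ on $\mathcal A$, write $D^2(P,Q)=\sum_a(\sqrt{P(a)}-\sqrt{Q(a)})^2\in[0,2]$. We will use
$$\mathbb E_{a\sim Q}\sqrt{P(a)/Q(a)}=1-\tfrac12D^2(P,Q)\le e^{-D^2(P,Q)/2}.\tag{4}$$

## A Proofs for Algorithm 1

### A.1 Accuracy of the fitted models

Let $\Delta_h(f)$ be the expectation of $D^2\bigl(f^c(\cdot\mid x,x'),f_h^{\star,c}(\cdot\mid x,x')\bigr)$ over a fresh record drawn from the same distribution as those in $\mathcal D_h$.

**Lemma 1.** *With probability at least $1-\delta$, we have $\sum_{h<H}\Delta_h(f_h)\le2H\ln(|\mathcal F|/\delta)/n_D$.*

*Proof.* Condition on the data from the segments before the one containing $h$. The records in $\mathcal D_h$ are then i.i.d., and in each of them $a$ has conditional law $f_h^{\star,c}(\cdot\mid x,x')$. Let
$$L_h(f)=\prod_{(c,x,a,x')\in\mathcal D_h}\sqrt{f^c(a\mid x,x')/f_h^{\star,c}(a\mid x,x')}.$$
By (4), $\mathbb E L_h(f)=(1-\Delta_h(f)/2)^{n_D}\le e^{-n_D\Delta_h(f)/2}$. Assumption 3 gives $L_h(f_h)\ge1$, so
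$$\mathbb E\,e^{n_D\Delta_h(f_h)/2}\le\sum_{f\in\mathcal F}\mathbb E\bigl[L_h(f)e^{n_D\Delta_h(f)/2}\bigr]\le|\mathcal F|.$$
This bound also holds without the conditioning. By convexity of the exponential,
$$\mathbb E\exp\Bigl(\frac{n_D}{2(H-1)}\sum_{h<H}\Delta_h(f_h)\Bigr)\le|\mathcal F|.$$
Markov's inequality finishes the proof. No independence between different steps is needed. ∎

### A.2 Accuracy of one decoding step

The next lemma compares decoding error directly with Hellinger distance, one successor state at a time. Even for $\lambda=1$, it saves a factor $A^2$ over the analysis in [1].

**Lemma 2.** *Fix a step $h$, an observation $x$ that can occur at that step, and an action $c$. Let $s=\phi^\star(x)$, and let $P(\cdot\mid x')$ be any predictor of the action. Let $I(x')$ indicate that $\tau_h(s,\arg\max_aP(a\mid x'))\ne\phi^\star(x')$. Then*
$$\mathbb E_{a_h=c}[I(x')]\le\frac{12W}{\gamma^2}\,\mathbb E_{a_h\sim\nu_c}\Bigl[I(x')\,D^2\bigl(P(\cdot\mid x'),f_h^{\star,c}(\cdot\mid x,x')\bigr)\Bigr],$$
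*where $x'$ is the next observation.*

*Proof.* Fix $s'$ with $T_h^\star(s'\mid s,c)>0$. Put
$$u(a)=w_c(a)T_h^\star(s'\mid s,a),\qquad U=\sum_au(a).$$
Under $a_h\sim\nu_c$, the state $s'$ has probability $U/W$. On its observations, $P^\star:=f_h^{\star,c}(\cdot\mid x,x')$ equals $u/U$.

Suppose $s'$ emits $x'$ and $I(x')=1$. Write $P=P(\cdot\mid x')$ and $b=\arg\max P$. Since $\tau_h(s,b)\ne s'$, we have $u(b)\le\eta$. We choose an action $a$ leading to $s'$ as follows.

*Case 1: $\tau_h(s,c)=s'$.* Take $a=c$. Then $u(a)\ge1-\eta$, so
$$\sqrt{u(a)}-\sqrt{u(b)}\ge\sqrt{1-\eta}-\sqrt\eta\ge\gamma/\sqrt2.$$

*Case 2: $\tau_h(s,c)\ne s'$.* Then $T^\star_h(s'\mid s,c)\le\eta$. By Assumption 2, some $a$ has $\tau_h(s,a)=s'$. It satisfies $u(a)\ge2\eta(1-\eta)=\eta(1+\gamma)$, so
$$\sqrt{u(a)}-\sqrt{u(b)}\ge\sqrt\eta\,(\sqrt{1+\gamma}-1)\ge\gamma\sqrt{\eta/6}.$$

In both cases, $\sqrt{u(a)}-\sqrt{u(b)}\ge\gamma\sqrt{T^\star_h(s'\mid s,c)/6}$. Since $P(b)\ge P(a)$ and $a\ne b$,
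$$\sqrt{P^\star(a)}-\sqrt{P^\star(b)}\le\bigl(\sqrt{P^\star(a)}-\sqrt{P(a)}\bigr)+\bigl(\sqrt{P(b)}-\sqrt{P^\star(b)}\bigr)\le\sqrt{2D^2(P,P^\star)}.$$
Combining the two inequalities gives
$$T^\star_h(s'\mid s,c)\le\frac{12W}{\gamma^2}\cdot\frac UW\,D^2(P,P^\star).$$
Multiply by $I(x')$, integrate against $q^\star(\cdot\mid s')$, and sum over $s'$. ∎

### A.3 Coverage within a segment

Fix the learned models. For a fresh episode of the returned policy, define
$$\mu^\pi_h(E)=\Pr\bigl(x_h\in E,\ \phi_j(x_{1:j})=s_j\text{ for all }j\le h\bigr).$$
For a fresh data-collection episode of the segment containing $h$, define
$$\mu_h(E)=\Pr(x_h\in E,\ \tilde s_h=s_h).$$

**Lemma 3.** *For every $h<H$, we have $\mu_h^\pi\le e\,\mu_h$ as measures.*

*Proof.* Let $t$ be the first step of the segment. We show by induction that $\mu_h^\pi\le W^{h-t}\mu_h$, which suffices by (2). The claim holds at $h=t$, because the two episodes follow the same policy before step $t$ and $\tilde s_t=\phi_t(x_{1:t})$.

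For $c=\rho_h(s)$ and every $s'$,
$$\sum_{a:\tau_h(s,a)=s'}\nu_c(a)T_h^\star(s'\mid s,a)\ge\frac1W\,T_h^\star(s'\mid s,c).\tag{5}$$
If $s'=\tau_h(s,c)$, the term $a=c$ gives (5). Otherwise the right side is at most $\eta/W$. If it is positive, the sum is nonempty, and each of its terms is at least $\lambda(1-\eta)/W\ge\eta/W$.

Given a data-collection history with $\tilde s_h=s_h=s$, the left side of (5) is the probability that $\tilde s_{h+1}=s_{h+1}=s'$. Writing $s=\phi^\star(x)$, we obtain
$$\mu_{h+1}(E)\ge\frac1W\int\mu_h(dx)\sum_{s'}T_h^\star(s'\mid s,\rho_h(s))\,q^\star(E\mid s').$$
Dropping the requirement that $\phi_{h+1}$ be correct gives
$$\mu^\pi_{h+1}(E)\le\int\mu^\pi_h(dx)\sum_{s'}T_h^\star(s'\mid s,\rho_h(s))\,q^\star(E\mid s').$$
These two inequalities complete the induction. ∎

### A.4 Proof of the sample complexity bound

For any decoder $\phi$ of observation histories, let $\mathrm{err}(\phi)$ be the probability under $\rho\circ\phi^\star$ that $\phi_h(x_{1:h})\ne s_h$ for some $h\le H$.

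**Lemma 4.** *The same event has probability $\mathrm{err}(\phi)$ under $\rho\circ\phi$. Moreover, $V^{\rho\circ\phi}\ge V^{\rho\circ\phi^\star}-H\,\mathrm{err}(\phi)$.*

*Proof.* Run both policies with the same randomness. Their trajectories agree up to and including the first wrongly decoded observation. If there is no such observation, the returns are equal. Otherwise they differ by at most $H$. ∎

*Proof of Theorem 1.* Let $\varepsilon_h(x,c)$ be the left side of the inequality in Lemma 2 for the predictor $f_h^c(\cdot\mid x,\cdot)$. Decomposing by the first mistake gives
$$\mathrm{err}(\phi)=\sum_{h<H}\int\mu_h^\pi(dx)\,\varepsilon_h\bigl(x,\rho_h(\phi^\star(x))\bigr).$$
During data collection, $\tilde s_h=s_h$ implies $c_h=\rho_h(s_h)$. We apply Lemmas 3, 2 and 1 in this order, taking expectations over fresh data-collection episodes. With probability at least $1-\delta$,
$$\mathrm{err}(\phi)\le e\sum_{h<H}\mathbb E\,\varepsilon_h(x_h,c_h)\le\frac{12eW}{\gamma^2}\sum_{h<H}\Delta_h(f_h)\le\frac{24eWH\ln(|\mathcal F|/\delta)}{\gamma^2n_D}\le\frac\epsilon H.$$
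The last step uses $24e<66$. By Lemma 4 the policy is $\epsilon$-good. The algorithm executes $Bn_D$ episodes, and (2) gives the stated bound. ∎

## B Analysis with Shared Inverse Models

Take $\lambda=2\eta$ and the segments of Section 4.2.

**Decoder.** A distribution $Q$ on $\mathcal G$ defines a decoder $\phi^Q$ as follows. Start from $\hat s_1=s_{\rm init}$, and reset $Q'\leftarrow Q$ at the beginning of every segment. At step $h$, with $c=\rho_h(\hat s_h)$, set
$$P_h=\sum_{g\in\mathcal G}Q'(g)\,g_h^c(\cdot\mid x_h,x_{h+1}),\qquad\hat s_{h+1}=\tau_h(\hat s_h,\arg\max P_h).$$
Then multiply $Q'(g)$ by $g_h^c(c\mid x_h,x_{h+1})$ and normalize. If the normalizer is zero, leave $Q'$ unchanged. This decoder is a function of the observations alone.

**Algorithm 2.** Let $Q_1$ be uniform on $\mathcal G$, and let $n=\lceil192eBWH\ln(|\mathcal G|/\delta)/(\epsilon\gamma^2)\rceil$. In each episode $i\in[n]$:

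1. Draw a segment uniformly, and follow $\rho\circ\phi^{Q_i}$ until it begins.
2. Within the segment, keep running $\phi^{Q_i}$, play $a_h\sim\nu_{c_h}$ with $c_h=\rho_h(\hat s_h)$, and record $(h,c_h,x_h,a_h,x_{h+1})$. Stop after the first record with $a_h\ne c_h$, or when the segment ends.
3. Let $Q_{i+1}(g)$ be proportional to the product of $g_h^c(a\mid x,x')$ over all records so far.

Return $\rho\circ\phi$, where at each step $\phi$ is the plurality vote of $\phi^{Q_1},\dots,\phi^{Q_n}$.

*Proof of Theorem 2.* Number all records in chronological order. For record $j$, let $a_j$ be its action and $P_j$ the decoder's prediction. Let $P_j^\star=f_h^{\star,c}(\cdot\mid x,x')$ and $D_j^2=D^2(P_j,P_j^\star)$.

Every earlier record of the same episode has $a=c$. Hence $P_j$ is the Bayesian predictive distribution given all earlier records. The product of these predictions telescopes, which gives
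$$\prod_jP_j(a_j)\ge|\mathcal G|^{-1}\prod_jP_j^\star(a_j).$$
Given the past and $(h,c,x,x')$, the action $a_j$ has law $P^\star_j$. By (4), the running product of $e^{D_j^2/2}\sqrt{P_j(a_j)/P_j^\star(a_j)}$ is a supermartingale. There are at most $nk$ records, so
$$\mathbb E\exp\Bigl(\tfrac12\sum_jD_j^2\Bigr)\le|\mathcal G|^{1/2}.\tag{6}$$

If the decoder's first mistake in episode $i$ occurs on a recorded transition $j$, let $Y_i=D_j^2$. Otherwise let $Y_i=0$. Thus $Y_i\in[0,2]$ and $\sum_iY_i\le\sum_jD_j^2$. Let $y_i$ be the conditional mean of $Y_i$ given the earlier episodes.

Step $h$ is recorded exactly when its segment is drawn and all earlier draws in that segment equal the reference action. By (2), this has probability at least $1/(eB)$. Each draw equals the reference action with probability $1/W$, whatever the history. So, conditional on step $h$ being recorded, $x_{1:h}$ has its law under $\rho\circ\phi^{Q_i}$. Apply Lemma 2 to each history without an earlier mistake, sum over $h$, and use Lemma 4:
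$$y_i\ge\frac{\gamma^2}{12eBW}\,\mathrm{err}(\phi^{Q_i}).\tag{7}$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E\exp\bigl(\sum_i(y_i/4-Y_i/2)\bigr)\le1$. Together with (6) and Cauchy–Schwarz, this gives $\mathbb E\exp(\sum_iy_i/8)\le|\mathcal G|^{1/4}$. Hence $\sum_iy_i\le8\ln(|\mathcal G|/\delta)$ with probability at least $1-\delta$.

The vote can err on a trajectory only if at least half of the decoders err on it. By Markov's inequality and (7),
$$\mathrm{err}(\phi)\le\frac2n\sum_i\mathrm{err}(\phi^{Q_i})\le\frac{192eBW\ln(|\mathcal G|/\delta)}{n\gamma^2}\le\frac\epsilon H.$$
Lemma 4 and (2) complete the proof. ∎

## C Proofs for the Lower Bound

We treat both values of $K$ together. Put
$$Z=\frac{H^2Ad}{\epsilon\gamma},\qquad m=\lfloor H/5\rfloor,\qquad\beta=\frac Km.$$
Since $Z\ge24HAd/\gamma\ge48$, condition (3) gives $H\ge30$, $m\ge H/6$ and $\eta m\ge8\ln Z$. Therefore
$$20\le K\le8\ln Z,\qquad\beta\le\eta,\qquad(1-\eta)^m\le Z^{-8}<4\epsilon/m\le1.\tag{8}$$
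Let $\ell\ge0$ be the largest integer with $(1-\eta)^\ell\ge4\epsilon/m$, and let $p=(1-\eta)^\ell$. Then $\ell<m$ and $4\epsilon/m\le p\le8\epsilon/m$.

By padding, assume the learner executes exactly $n$ episodes. Since $2560\cdot6^3<10^6$, the budget in the theorem implies
$$n\le\frac{\eta Am^3d}{2560K\epsilon\gamma^2}\le Z^2,\qquad np\le\frac{\eta Am^2d}{320K\gamma^2}.\tag{9}$$

### C.1 The hard environments

**Simulator.** Let $\mathcal A=\{0,\dots,A-1\}$. States are words over $\mathcal A$ of length at most $H$, and $s_{\rm init}$ is the empty word. At step $h$, an action is appended to the current word of length $h-1$. Words of other lengths are unreachable at that step and are given self-loops with zero reward. The state is thus the sequence $u_1u_2\cdots$ of shadow actions.

- A word *passes the gate* if $u_1=\dots=u_\ell=0$.
- Its *address* is $u_{1:2m}$.
- Its *message* is $v=(v_1,\dots,v_m)$, where $v_t=u_{2m+t}$. Steps $2m+1,\dots,3m$ are *write steps*.
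- It *wins* if it passes the gate and $u_{3m+t}=v_t$ for all $t\in[m]$. Steps $3m+1,\dots,4m$ are *recall steps*.

At steps $4m+1,\dots,5m$, a winning state pays $1-|v|/(4m)$ under every action, where $|v|$ counts the nonzero letters of $v$. All other rewards are zero.

**Random target.** Draw $\theta\in\{\pm1\}^{m\times d}$ uniformly. Independently, for each address and each $t\in[m]$, draw a *seed* $(b_t,j_t,z_t)$ uniformly from $\mathcal A\times[d]\times[0,1]$. We suppress the address in this notation. These draws are made once and determine the target.

A word of length $2m+t$, with $0\le t\le m$, is *active* if it passes the gate and $v_i\in\{0,b_i\}$ for all $i\le t$. A longer word has the status of its prefix of length $3m$.

Each transition produces a *signal*, and a state emits the sequence of signals along its path. Perturbations and signals follow three rules.

1. *Write step $2m+t$ from an active state.* With probability $\eta$, the chosen action is passed through the permutation that exchanges $0$ and $b_t$, which is the identity if $b_t=0$. The resulting letter is $v_t$. The signal is
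$$\begin{cases}(\mathsf{mask},b_t,j_t,\ \theta_{t,j_t})&\text{if }b_t\ne0,\ v_t=b_t,\ z_t\le\beta/\eta,\\(\mathsf{mask},b_t,j_t,-\theta_{t,j_t})&\text{if }b_t\ne0,\ v_t=0,\ z_t\le\beta/(1-\eta),\\(\mathsf{plain},b_t,v_t)&\text{otherwise.}\end{cases}$$
2. *Recall step from an active state.* There is no perturbation, and the signal is the new letter.
3. *All other cases.* Action $a$ is replaced by $a+1\bmod A$ with probability $\eta$, and the signal is the new letter.

Under rule 3, every letter has conditional probability at most $1-\eta$, whatever the agent does. In particular, an episode passes the gate with probability at most $p$.

**Lemma 5.** *In every such target, an $\epsilon$-good policy wins with probability at least $p/2$.*

*Proof.* We solve (1) backward along words that pass the gate. Suppose the recall is correct so far and $r$ recall steps remain. Then $\tilde V=(1-\eta)^r(m-|v|/4)$, while after a wrong recall letter $\tilde V=0$. So $\rho$ plays the correct recall letter.

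At a message prefix $v'$ of length $t$, backward induction gives $\tilde V=C_t-(1-\eta)^m|v'|/4>0$, where $C_t$ depends only on $t$. So $\rho$ plays $0$ at every write step. It also plays $0$ in the gate, because words that fail the gate have value zero. None of these choices involves a tie.

In the target, $\rho\circ\phi^\star$ therefore passes the gate with probability $p$. It then stays active and wins, so its value is at least $3mp/4$. The value of any policy is at most $m$ times its winning probability. The claim follows from $\epsilon\le mp/4$. ∎

**Lemma 6.** *Every such target is a block MDP satisfying Assumption 2. One class of size $2^d$ satisfies Assumption 3 for all of them. There is also a class of size $2^{md}$ that contains, for each target, a single model valid at every step.*

*Proof.* Assumption 2 holds by construction. Different children of a state produce different signals, so different states emit different observations.

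Each rule uses a doubly stochastic perturbation matrix $\xi$. Hence $f_h^\star(a\mid x,x')=\xi(u_h\mid a)$. The step, the active status and, under rule 1, $b_t$ can be read from $(x,x')$ without knowing $\theta$. They determine $\xi$. The letter $u_h$ is either displayed or determined by the last signal together with the row $\theta_{t,\cdot}$, where $t=h-2m$.

For $\vartheta\in\{\pm1\}^d$, let $f_\vartheta$ perform this computation with $\vartheta$ in place of that row. On malformed inputs, let it output the uniform distribution. The class $\{f_\vartheta\}$ proves the second claim. Indexing the models by the whole matrix $\theta$ proves the third. ∎

### C.2 An idealized interaction

Fix the learner's random bits. In the *idealized interaction*, $\theta$ is drawn once, the seeds are redrawn in every episode, and all rewards shown to the learner are zero. The *transcript* is the sequence of actions and observations.

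Consider write step $2m+t$ from an active state, with chosen action $a$. Let $\kappa=(1-\eta)/\eta$.

- If $a=0$, the state stays active. Given $b_t\ne0$, each masked signal with index $j$ and sign $y$ has probability $\beta/d$, regardless of $\theta$. Given $b_t=0$, the signal is plain.
- If $a\ne0$ and $b_t\ne a$, the signal is plain and the state becomes inactive.
- If $a\ne0$ and $b_t=a$, we call the step a *hit*. Given a hit, the masked signal with index $j$ and sign $y$ has probability $\beta\kappa/d$ if $y=\theta_{t,j}$, and $\beta/(\kappa d)$ otherwise.

The probabilities of all unmasked signals do not depend on $\theta$. The likelihood of a transcript therefore factorizes over the entries of $\theta$, so the posterior is a product distribution. It changes only at hits. Let $\bar\theta_{t,j}$ be the posterior means, and let $\Phi_i$ be the value of $\sum_{t,j}\bar\theta_{t,j}^2$ after episode $i$. Initially $\Phi_0=0$.

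**Lemma 7.** *In the idealized interaction, $\Pr(\max_{i\le n}\Phi_i>md/4)\le1/10$.*

*Proof.* A hit produces a masked signal with probability $\beta(\kappa+\kappa^{-1})$. Given its index $j$, the sign $y$ has likelihood $(1+ry\theta_{t,j})/2$, where $r=(\kappa-\kappa^{-1})/(\kappa+\kappa^{-1})$. The posterior mean $\bar\theta=\bar\theta_{t,j}$ then becomes $(\bar\theta+ry)/(1+ry\bar\theta)$. Posterior means are martingales, so the expected increase of $\bar\theta^2$ is the variance of this update:
$$\frac{r^2(1-\bar\theta^2)^2}{1-r^2\bar\theta^2}\le r^2.$$
The expected increase of $\Phi$ per hit is therefore at most
$$\beta\,\frac{(\kappa-\kappa^{-1})^2}{\kappa+\kappa^{-1}}=\frac{\beta\gamma^2}{\eta(1-\eta)(\eta^2+(1-\eta)^2)}\le\frac{4\beta\gamma^2}\eta.$$

Each nonzero action at an active write step is a hit with probability $1/A$. Otherwise it makes the rest of the episode inactive. So the expected number of hits in an episode is at most $p\sum_{i\ge1}A^{-i}\le2p/A$. By (9),
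$$\mathbb E\,\Phi_n\le\frac{8np\beta\gamma^2}{\eta A}\le\frac{md}{40}.$$
The sequence $(\Phi_i)$ is a nonnegative submartingale, so Doob's maximal inequality gives the claim. ∎

**Lemma 8.** *In the idealized interaction, condition on a transcript of $i$ episodes with $\Phi_i\le md/4$. Under any strategy, the next episode wins with probability at most $p\,(e^{-K/4}+Z^{-8})$.*

*Proof.* The gate is passed with probability at most $p$. Condition on passing it and on the transcript through step $2m$. If the state is inactive after the write steps, rule 3 governs the recall. The episode then wins with probability at most $(1-\eta)^m\le Z^{-8}$.

It remains to bound the probability of winning while active. Let $Y_t=0$ if the state is inactive after step $2m+t$. Otherwise let $Y_t$ be the largest posterior probability of a value of $v_t$, computed just after that step. Later write steps concern other rows of $\theta$, so they leave the posterior of $v_t$ unchanged.

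Given the transcript at the end of the write steps, the message letters are independent. An active recall only echoes the agent's actions and supplies no information. So the probability of winning while active is at most $\mathbb E\prod_tY_t$.

Let $\bar\theta$ denote the posterior means at the start of the episode. Row $t$ is unchanged before step $2m+t$. We claim that
$$\mathbb E[Y_t\mid\text{transcript before step }2m+t]\le1-\frac\beta{2d}\sum_j(1-|\bar\theta_{t,j}|).\tag{10}$$
The right side is at least $1/2$. From an inactive state the left side is zero, and under a nonzero action it is at most $1/A\le1/2$. Under action $0$ from an active state, a masked signal with index $j$ has probability $(1-1/A)\,2\beta/d\ge\beta/d$. On that event $Y_t=(1+|\bar\theta_{t,j}|)/2$. This proves (10).

By Cauchy–Schwarz, $\sum_{t,j}|\bar\theta_{t,j}|\le\sqrt{md\,\Phi_i}\le md/2$. Iterating (10) gives
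$$\mathbb E\prod_tY_t\le\exp\Bigl(-\frac\beta{2d}\cdot\frac{md}2\Bigr)=e^{-K/4}.\qquad∎$$

### C.3 Returning to a fixed target

*Proof of Theorem 3.* Append to the $n$ training episodes one test episode that runs the output policy. In the real interaction, reveal the seeds of an address only when it is first visited. Seeds matter only at addresses that pass the gate.

We can thus couple the real and idealized interactions so that they agree until such an address is repeated or the learner reads a nonzero reward. Whether an episode wins is decided before it pays any reward.

Given the past, any particular address has probability at most $(1-\eta)^{2m}\le pZ^{-8}$. By (9), each of the $n+1$ episodes therefore repeats an earlier address with conditional probability at most $pZ^{-6}$.

Let $\mathcal E$ be the event that all of the following hold during training:

1. No address that passes the gate is repeated.
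2. $\Phi_i\le md/4$ for all $i\le n$, where $\Phi_i$ is computed from the transcript as in Section C.2.
3. No episode wins. This condition is omitted for learners that do not read rewards.

The two interactions agree up to the first violation, so $\mathcal E$ is the same event in both.

We bound $\Pr(\mathcal E^c)$ in the idealized interaction. Condition 1 fails with probability at most $nZ^{-6}\le Z^{-4}$. By Lemma 7, condition 2 fails with probability at most $1/10$. When condition 3 is present, $e^{-K/4}=(\gamma/(HAd))^2$. By Lemma 8 and (9), the probability that condition 3 fails while condition 2 holds is then at most
$$np\,(e^{-K/4}+Z^{-8})\le\frac1{640}+Z^{-6}.$$
For both values of $K$, it follows that $\Pr(\mathcal E^c)\le0.11$.

On $\mathcal E$, the real test episode can win only if the idealized one wins or its address is a repeat. By Lemma 8 and $K\ge20$,
$$\Pr(\mathcal E,\ \text{the real test episode wins})\le p\,(e^{-5}+Z^{-8}+Z^{-6})\le\frac p{100}.$$
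Let $\omega$ be the winning probability of the output policy in the realized target. The left side above equals $\mathbb E[\mathbf 1_{\mathcal E}\,\omega]$, so Markov's inequality gives $\Pr(\mathcal E,\ \omega\ge p/2)\le0.02$.

By Lemma 5, the output is $\epsilon$-good with probability at most $0.13$. This holds for every value of the learner's random bits, and hence on average over them. Some fixed target therefore has success probability below $1/4$. By Lemma 6, that target satisfies Assumptions 2 and 3. ∎
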